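# The price of competing with the average prediction of specialists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction with specialists, which are experts that may abstain. Freund, Schapire, Singer and Warmuth proposed two benchmarks for this problem: the average loss and the average prediction of the awake specialists under the best fixed weights. Their bounds, however, discount each round by the weight that is awake. We determine the undiscounted minimax regret for the second benchmark, for log loss, binary outcomes and a known horizon $T$. With $N$ specialists and $T\ge 2N\lceil\log_2N\rceil$, it is $\ln N!+\frac{N-1}{2}\ln\frac TN+O(N)$. For every known connected family of awake sets of size at most $K$, and $T\ge60N^2\ln^2N$, it exceeds the minimax regret for the first benchmark by $\frac{N-1}{2}\ln\frac TN+O(N\ln K)$. If the comparison vector must keep a known weight $U$ awake and $T\le N^2U$, it has order $\min\{T,\sqrt{(T/U)\ln(eN^2U/T)}\}$. The lower bounds hold for all algorithms. The matching algorithms are not computationally efficient.

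## 1 Introduction

A specialist is an expert that predicts on some rounds and sleeps on the others. Building on work of Blum [1], Freund, Schapire, Singer and Warmuth [5] showed how to convert multiplicative-weights algorithms for experts into algorithms for specialists.

They measure performance against a fixed probability vector $u$, renormalized on each round to the awake set $E_t$. One can then average either the losses or the predictions of the awake specialists. These are benchmarks (1) and (2) of [5], where the second is described as the harder one.

The guarantees proved in [5] are weaker than these benchmarks, because the regret on round $t$ is multiplied by the awake weight $u(E_t)$. If this weight is constant, it can be divided out. If it varies, dividing it out leaves a multiplicative factor on the comparison loss. Later bounds for individual specialists [2, 3] carry the same weighting when they are averaged over $u$.

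The undiscounted first benchmark amounts to competing with the best ranking of the specialists, a problem studied by Kleinberg, Niculescu-Mizil and Sharma [9]. We know of no earlier sharp bounds for the undiscounted second benchmark, which is the subject of this paper. We use log loss unless we say otherwise. Outcomes are binary, the horizon $T$ is known, and the adversary is adaptive, as in [5].

In the first part of the paper we prove matching upper and lower bounds. For $T\ge2N\lceil\log_2N\rceil$, the minimax regret is
$$\ln N!+\frac{N-1}{2}\ln\frac TN+O(N),$$
and the lower bound needs only two awake specialists per round. When all specialists are always awake and $T\ge2N^2$, the value is $\frac{N-1}2\ln(T/N^2)+O(N)$. On such horizons, sleeping therefore costs $\frac32N\ln N+O(N)$.

The two leading terms are the cost of the first benchmark and the cost of estimating $N-1$ parameters. We show that these costs add for *every* known connected family of awake sets. The error is $O(N\ln K)$ when the sets have size at most $K$ and $T\ge60N^2\ln^2N$. We then find the dependence on a lower bound $U$ for the awake weight, for short and for long horizons. We also give a square-loss version of the displayed formula, with error $O(N\ln\ln T)$, for $T$ at least a constant times $N\ln^3N$.

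In the second part we apply the general result to specialists that wake in pairs and to decision graphs.

Without sleeping, the coefficient $\frac{N-1}2$ of $\ln T$ is familiar from universal portfolios [11]. With sleeping, the comparison class is built on Luce's choice model [10] and resembles logistic regression. The adversarial bounds for that problem in [4, 7, 14] depend on the norm of the parameter, and the recent sharp results for large weights in [18] concern random features. Here the parameter $\ln u$ is unbounded and the awake sets are adversarial. The main work lies in accounting for weights of very different sizes without losing additional factors of $\ln T$ or $\ln\ln T$.

Our results are information-theoretic. The algorithms are Bayes mixtures over very large classes. Kanade and Steinke [8] give evidence that competing even with rankings is computationally hard for linear losses.

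## 2 The framework

There are $N\ge2$ specialists, indexed by $[N]=\{1,\dots,N\}$. The algorithm knows $T$ and a family $\mathcal E$ of nonempty subsets of $[N]$. Each round $t=1,\dots,T$ has three steps:

1. The adversary picks $E_t\in\mathcal E$ and predictions $x_{t,i}\in[0,1]$ for $i\in E_t$.
2. The algorithm predicts $\hat y_t\in[0,1]$.
3. The adversary picks $y_t\in\{0,1\}$.

The log loss of a prediction $x$ is $-\ln x$ if $y_t=1$ and $-\ln(1-x)$ otherwise. Let $L_A$ be the algorithm's total loss. Let $z_{t,i}\in\{x_{t,i},1-x_{t,i}\}$ be the probability that specialist $i$ gave to $y_t$.

For a nonnegative vector $u$, write $u(E)=\sum_{i\in E}u_i$, and call $u^E_i=u_i/u(E)$ the *share* of $i$ in $E$. The two benchmarks are as follows.

- **Average loss:** $L^{I}_u=-\sum_t\sum_{i\in E_t}u^{E_t}_i\ln z_{t,i}$.
- **Average prediction:** $L^{II}_u=-\sum_t\ln\sum_{i\in E_t}u_i^{E_t}z_{t,i}$.

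The regret is the supremum of $L_A-L_u$ over probability vectors $u$ that have finite loss and satisfy $u(E_t)>0$ for all $t$. We write $R^I_T(\mathcal E)$ and $R^{II}_T(\mathcal E)$ for the minimax regrets. We omit $\mathcal E$ when all nonempty sets are allowed. By continuity, strictly positive vectors suffice for the second benchmark.

We write $R^{II}_{T,U}$ for the minimax regret when all sets are allowed but the supremum is restricted to vectors with $u(E_t)\ge U$ for all $t$. Here $U\in(0,1]$ is known. All constants in asymptotic notation are absolute, and $O(\cdot)$ may have either sign.

The algorithms SBayes and SEG of [5] fix a weight vector before seeing $E_t$, and they predict with its renormalized average. The following example shows that their discounting cannot be removed by a better analysis.

**Proposition 1** *For log loss or square loss, any such algorithm can be forced to have regret at least $T/2000$ against the average prediction, even with $N=3$ and $U=3/7$.*

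**Proof:** Index the specialists cyclically, and let $p$ be the current weight vector. There is an $i$ with $p_i\le p_{i+1}$ and $p_{i+1}>0$. Wake $i$ and $i+1$ with predictions $0.55$ and $0.45$, and set $y_t=1$. The algorithm predicts at most $1/2$.

The three cyclic shifts of $(4,2,1)/7$ predict $31/60$, $31/60$ and $0.47$, in some order. Their mean loss is below the loss of $1/2$ by more than $0.0012$ for log loss, and by more than $0.0006$ for square loss. Sum over $t$ and take the best shift. ■

## 3 Design and analysis of algorithms and adversaries

We begin with the tools common to all our bounds. Write $\mathbf{RE}$ for relative entropy. The Bayes algorithm with prior $Q$ on a class of predictors $f$ satisfies, for every distribution $P$,
$$L_A\le \mathbb E_{f\sim P}L_f+\mathbf{RE}(P\|Q). \tag{1}$$
This is Equation (3) of [5], and it also holds for continuous classes. If $Q$ has density $q/Z$ and $q$ dominates the density of $P$, then $\mathbf{RE}(P\|Q)\le\ln Z$.

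For lower bounds we count distinguishable sources, following Rissanen [13] and Shtarkov [15]. An *experiment* chooses each $E_t$ and $x_t$ as a function of the past outcomes, and finally guesses an element of a finite indexed set $\mathcal F$ of predictors. Let $\beta_f$ be the probability that it guesses $f$ when the outcomes are drawn according to the predictions of $f$.

**Lemma 1** *If the experiment takes at most $T$ rounds, then every algorithm has worst-case regret at least $\ln\sum_f\beta_f$ against $\mathcal F$.*

**Proof:** Pad the experiment to $T$ rounds, using rounds on which all predictions are $1/2$. Let $f(y)$ be the guess on the outcome sequence $y$. If the regret is at most $R$, then
$$\sum_f\beta_f=\sum_ye^{-L_{f(y)}(y)}\le e^R\sum_ye^{-L_A(y)}=e^R.\qquad■$$

To *test $A$ in $E$* is to wake $E$, letting the members of $A\subseteq E$ predict 1 and the rest predict 0. Under $u$, the outcome is 1 with probability $u(A)/u(E)$. We say that $u$ is *near* $\theta\in\mathbb R^N$ if $u_i\propto e^{\theta_i+\xi_i}$ for some $\xi\in[0,1)^N$.

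**Lemma 2** *Let $\Theta\subset\mathbb R^N$ be finite and let $M$ be a positive integer. Suppose that:*

*(a) an experiment of at most $T/2$ rounds guesses $\theta$ with probability at least $\beta$ whenever $u$ is near $\theta\in\Theta$;*

*(b) each $\theta\in\Theta$ has a spanning tree on $[N]$, every edge $ij$ of which lies in a set $E\in\mathcal E$ such that $u_i^E,u_j^E\ge1/M$ for all $u$ near $\theta$.*

*Then the minimax regret against the average predictions of these vectors $u$ is at least*
$$\ln(\beta|\Theta|)+\frac{N-1}2\ln\frac{T}{MN}-(N-1)\ln80 .$$

**Proof:** Let $h=\max\{1,\lfloor\sqrt{T/(400MN)}\rfloor\}$, so that $h\ge\sqrt{T/(MN)}/40$. Index $\mathcal F$ by the pairs $(\theta,\xi)$ with $\xi\in\{0,\frac1h,\dots,\frac{h-1}h\}^N$ and $\xi_1=0$. First run the experiment in (a). If $h=1$, nothing more needs to be found.

Otherwise, for each edge $ij$ of the tree of the guessed $\theta$, test $\{i\}$ and $\{j\}$ in the associated set $100Mh^2$ times each. This takes at most $T/2$ rounds.

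Suppose that $\theta$ was guessed correctly. By Chebyshev's inequality, each empirical share has relative error below $1/(5h)$ with probability at least $3/4$. If both do, the logarithm of their ratio has error below $1/(2h)$, which determines $\xi_i-\xi_j$. The edges are tested independently, and their differences determine $\xi$. Hence $\sum_f\beta_f\ge\beta|\Theta|(h/2)^{N-1}$, and Lemma 1 applies. ■

### 3.1 Log loss

We first allow all awake sets. A ranking lets the first awake specialist on a list decide. We generalize this by allowing repeated entries and letting the first $m$ awake entries vote, as shown in Figure 1.

> **Parameters:** committee size $m\le\infty$; prior $Q$ on finite lists over $[N]$.
>
> **Do for** $t=1,\dots,T$:
>
> 1. For each list $w$, take its first $m$ entries that lie in $E_t$, or all such entries if there are fewer. Call them $i_1,\dots,i_n$.
> 2. Let $w$ predict $(1+x_{t,i_1}+\dots+x_{t,i_n})/(n+2)$.
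> 3. Predict with the posterior average over lists, observe $y_t$, and update the posterior by Bayes' rule.

Figure 1: The voting-list algorithm.

We imitate a vector $u$ by a random list, in the spirit of Maurey's sampling argument [12]. Give the specialists independent Poisson processes with rates $u_i$. Stop each process after its $m$-th point or at time $H$, whichever comes first. At least one of $m$ and $H$ is finite. List the owners of the points in order of time, and call the law of this list $P_u$.

**Lemma 3** *For every nonnegative $u$ with $u(E_t)>0$ for all $t$, the voting-list algorithm satisfies*
$$L_A-L_u^{II}\le\frac T{m+1}+\frac1H\sum_{t=1}^T\frac1{u(E_t)}+\mathbf{RE}(P_u\|Q). \tag{2}$$

**Proof:** Fix a round and drop the index $t$. A point removed by the limit of $m$ points follows $m$ points of the same specialist, so it could not have joined the committee. Therefore $n=\min\{m,X\}$, where $X$ is Poisson with mean $Hu(E)$. Given $n$, the committee members are independent draws from $u^E$.

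Put $p=\sum_iu_i^Ez_i$ and $Y=z_{i_1}+\dots+z_{i_n}$. Since $a^z\le1-z+za$ for $a,z\in[0,1]$,
$$\mathbb E\Big[\frac1{1+Y}\,\Big|\,n\Big]=\int_0^1\mathbb E[a^Y\mid n]\,da\le\int_0^1(1-p+pa)^n\,da\le\frac1{(n+1)p}.$$
The loss of the list is $\ln\frac{n+2}{1+Y}$. By Jensen's inequality, its conditional mean is at most $-\ln p+\frac1{n+1}$. Finally,
$$\mathbb E\frac1{n+1}\le\frac1{m+1}+\mathbb E\frac1{X+1}\le\frac1{m+1}+\frac1{Hu(E)}.$$
Sum over the rounds and apply (1). ■

**Theorem 1** *If $T\ge2N\lceil\log_2N\rceil$, then*
$$-8N\le R_T^{II}-\ln N!-\frac{N-1}2\ln\frac TN\le4N .$$
*The lower bound holds even if exactly two specialists are awake on every round.*

**Proof:** *Upper bound.* Take $H=\infty$ and $m=\lfloor T/N\rfloor$. For positive $u$, each specialist then occurs exactly $m$ times. Let $Q(w)=\sup_uP_u(w)/Z$, where $Z$ normalizes. By (2), it suffices to prove
$$Z\le N!\,(8\sqrt m)^{N-1}. \tag{3}$$

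By symmetry, $Z$ is $N!$ times the contribution of the lists whose last occurrences come in the order $1,2,\dots,N$. For such a list, let $c_j$ count the entries larger than $j$ that precede the last $j$. Then $c_N=0$ and $c_j\le c_{j+1}+m-1$.

Put $\lambda_j=u_j/(u_j+\dots+u_N)$. When the unfinished specialists are $j,\dots,N$, the next entry is $i$ with probability $\lambda_i\prod_{j\le l<i}(1-\lambda_l)$. Hence
$$P_u(w)=\prod_{j<N}\lambda_j^m(1-\lambda_j)^{c_j}.$$
Inserting the specialists in the order $N,\dots,1$ shows that at most $\prod_{j<N}\binom{m+c_j-1}{c_j}$ lists have a given vector $c$. Thus
$$Z\le N!\sum_c\prod_{j<N}\kappa(c_j),\qquad \kappa(c)=\max_\lambda\binom{m+c-1}{c}\lambda^m(1-\lambda)^c .$$

We have $\kappa(0)=1$. For $c\ge1$, Stirling's bounds give
$$\kappa(c)\le\frac m{m+c}\sqrt{\frac{m+c}{2\pi mc}}\le\frac1{\sqrt{2\pi c}}.$$
So $\kappa$ sums to at most $2\sqrt m$ over any $m$ consecutive nonnegative integers.

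Group the vectors $c$ by the values $l_j=\lfloor c_j/m\rfloor$. These values are determined by the $N-1$ numbers $l_{j+1}+1-l_j$, which are nonnegative and have sum at most $N-1$. There are therefore at most $\binom{2N-2}{N-1}\le4^{N-1}$ groups. Each contributes at most $(2\sqrt m)^{N-1}$, which proves (3).

*Lower bound.* For later use, we give a construction with a parameter $b\in[N]$. Call specialists $1,\dots,b$ *anchors*. Let $\Theta$ consist of the vectors in which the anchors take the values $0,4,\dots,4b-4$ in some order, and every other coordinate lies in $\{2,6,\dots,4b-2\}$. Then $|\Theta|=b!\,b^{N-b}$.

Treat one test of $\{i\}$ in $\{i,j\}$ as a comparison of $\theta_i$ with $\theta_j$. Sort the anchors by binary insertion, and locate every other specialist among them by binary search. This takes at most $N\lceil\log_2N\rceil\le T/2$ rounds and compares no pair twice. It finds $\theta$ if no comparison errs.

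If $u$ is near $\theta$ and $|\theta_i-\theta_j|=2d$, the comparison is correct with probability at least $1/(1+e^{1-2d})\ge\exp(-e^{1-2d})$. Each specialist has at most two anchors at each distance $2d$, and $2\sum_{d\ge1}e^{1-2d}<1$. So condition (a) of Lemma 2 holds with $\beta=e^{-N}$.

For (b), join consecutive anchors, and join every other specialist to the anchor just below it. Both shares in such a pair are at least $1/(1+e^5)\ge1/150$. Lemma 2 gives regret at least
$$\ln\big(b!\,b^{N-b}\big)+\frac{N-1}2\ln\frac TN-8N. \tag{4}$$
Take $b=N$. ■

### 3.2 The general case

Now let $\mathcal E$ be any family of sets of size at most $K\le N$. We assume that $\mathcal E$ is *connected*, meaning that the graph joining any two specialists that lie in a common set is connected.

A *choice rule* is a map $\sigma$ that sends each $E\in\mathcal E$ to its top member under some ranking. Let $v(\mathcal E)$ be the number of distinct choice rules. The *arcs* of $\sigma$ are the pairs $(\sigma(E),i)$ with $i\in E\setminus\{\sigma(E)\}$. They form an acyclic directed graph, which is connected when directions are ignored.

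We first record the value of the easier benchmark. The upper bound is the usual reduction to rankings [9].

**Lemma 4** *An unknown choice rule can be found with $\binom N2\lceil\log_2K\rceil$ questions of the form "is $\sigma(E)\in A$?" If $T$ is at least this number, then $R_T^I(\mathcal E)=\ln v(\mathcal E)$.*

**Proof:** Maintain a set of known arcs. While some $E$ has no member with known arcs to all its other members, find $\sigma(E)$ by bisection and record its arcs. Each such step adds a new arc, so there are at most $\binom N2$ steps. At the end $\sigma$ is determined.

Ask these questions by tests, with predictions $1-\varepsilon$ and $\varepsilon$ in place of 1 and 0. The loss of following $\sigma$ is then a limit of losses $L_u^I$, and $\beta_\sigma\ge(1-\varepsilon)^T$. Apply Lemma 1 and let $\varepsilon\to0$ to get the lower bound.

For the upper bound, rank the specialists by independent exponential clocks with rates $u_i$. The top member of $E$ has law $u^E$, so $L_u^I$ is an average of losses of choice rules. The Bayes algorithm over the rules has regret at most $\ln v(\mathcal E)$. ■

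For the harder benchmark we need a prior that spends only a constant factor per specialist within each choice rule. Write $u_i\propto e^{\theta_i}$, and identify vectors $\theta$ that differ by a constant. Volumes and derivatives refer to the coordinates $(\theta_i-\theta_N)_{i<N}$.

The *gap* of an arc $a=(j,i)$ is $g_a(\theta)=\theta_j-\theta_i$. Let $C_\sigma$ be the cone on which all arcs of $\sigma$ have nonnegative gaps. These cones cover the space.

For every $E\in\mathcal E$ and distinct $i,j\in E$, draw an edge $ij$ of length
$$2\max_{l\in E}\theta_l-\theta_i-\theta_j.$$
Let $\mu(\theta)$ be the length of a minimum spanning tree of this multigraph. On $C_\sigma$, an edge drawn for $E$ that meets $\sigma(E)$ is an arc, and its length is its gap. Any other edge drawn for $E$ is at least as long as each of the two arcs that connect its ends through $\sigma(E)$. So on $C_\sigma$, the value $\mu(\theta)$ is the least total gap of a spanning tree of arcs.

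Summing over all spanning trees could cost a factor $N^{N-2}$. The next lemma avoids this by the classical device of changing variables through the gradient of a convex function.

**Lemma 5** *For every choice rule, $\int_{C_\sigma}e^{-\mu(\theta)}\,d\theta\le(4e)^{N-1}$.*

**Proof:** With $\mathcal T$ ranging over the spanning trees of arcs, define
$$F(\theta)=\max_{\mathcal T}\sum_{a\in\mathcal T}e^{-g_a(\theta)}.$$
For each tree, the map $\theta\mapsto(g_a)_{a\in\mathcal T}$ is linear with determinant $\pm1$. Each sum is therefore strictly convex, and so is $F$.

Outside finitely many hyperplanes, distinct arcs have distinct gaps. An optimal spanning tree depends only on the order of the edge weights. So at such points the unique tree that maximizes $\sum e^{-g_a}$ is the one that minimizes $\sum g_a$.

On this part of the interior of $C_\sigma$, the function $F$ is smooth, $\nabla F$ is injective, and
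$$\det\nabla^2F=e^{-\mu},\qquad\|\nabla F\|_1\le2(N-1).$$
The integral is thus at most the volume of the $\ell_1$ ball of radius $2n$ in $\mathbb R^n$, where $n=N-1$. That volume is $(4n)^n/n!\le(4e)^n$. ■

**Theorem 2** *Let $\mathcal E$ be connected, with sets of size at most $K\le N$. If $T\ge60N^2\ln^2N$, then $R_T^I(\mathcal E)=\ln v(\mathcal E)$ and*
$$-\frac{N-1}2\ln K-7N\;\le\; R_T^{II}(\mathcal E)-R_T^I(\mathcal E)-\frac{N-1}2\ln\frac TN\;\le\; N\ln\ln(eK)+10N .$$

**Proof:** The first claim is Lemma 4. Both inequalities use the following observation. Suppose that a nonempty polyhedron is defined by fixing or bounding from below the gap of every arc of $\sigma$. The arcs are connected, so the polyhedron contains no line and hence has a vertex. At a vertex, the arcs with tight constraints contain a spanning tree.

*Lower bound.* For each $\sigma$, choose a vertex $\theta^\sigma$ of the polyhedron on which all gaps are at least $\ln(9K)$. This polyhedron is nonempty because $\sigma$ comes from a ranking.

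If $u$ is near $\theta^\sigma$, then $\sigma(E)$ has share at least $3/4$ in every $E$. For a tight arc $(\sigma(E),i)$, the share of $i$ in $E$ is at least $\frac34\cdot\frac1{9eK}\ge\frac1{33K}$. This is condition (b) of Lemma 2 with $M=33K$.

For (a), answer each question of Lemma 4 by the majority of $\lceil24\ln N\rceil$ tests. Guess arbitrarily if the answers are inconsistent or the questions run out. By Hoeffding's inequality, each answer is wrong with probability at most $N^{-3}$. There are at most $N^3/2$ questions, so we may take $\beta=1/2$. The experiment uses at most $T/2$ rounds, and Lemma 2 gives the bound.

*Upper bound.* Put
$$\varepsilon=\frac NT,\qquad\alpha=\frac1{2\ln(eK)},\qquad G=\ln\frac K\varepsilon,\qquad s^2=\frac\varepsilon7 .$$
Note that $2\alpha\le1$, $K^{2\alpha}\le e$ and $e^{2\alpha G}\le e/\varepsilon$.

Let $f_\theta$ predict $(\sum_iu_i^Ex_i+\varepsilon)/(1+2\varepsilon)$, where $u\propto e^\theta$. Run the Bayes algorithm with prior density $e^{-\alpha\mu(\theta)}/Z$. Since $\mu$ is positively homogeneous, Lemma 5 gives
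$$Z\le v(\mathcal E)(4e/\alpha)^{N-1}. \tag{5}$$

Fix a comparison vector $\theta^0\in C_\sigma$. As in Kakade and Ng [7], we apply (1) to a Gaussian $P$. Its center and covariance are chosen so that its entropy cancels the penalty $\alpha\mu$ in the prior.

*The center.* Call an arc *short* if its gap at $\theta^0$ is less than $G$. Fix the gaps of the short arcs at their values at $\theta^0$, require all other gaps to be at least $G$, and let $\theta$ be a vertex of this polyhedron. Then $\theta\in C_\sigma$. Some spanning tree has all its gaps at most $G$, and hence so does a minimum spanning tree $\mathcal T$.

Consider a round with awake set $E$. Let $p^0$ and $p$ be the probabilities that the average predictions of $\theta^0$ and $\theta$ give to the outcome. Scale both weight vectors so that $\sigma(E)$ has weight 1. They agree on $\sigma(E)$ and on the members of $E$ joined to it by short arcs. In each vector, the other members have total weight at most $Ke^{-G}=\varepsilon$. Therefore
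$$p^0\le(1+\varepsilon)p+\varepsilon\le(1+\varepsilon)(p+\varepsilon). \tag{6}$$

*The covariance.* For $l=0,\dots,\lfloor\alpha G\rfloor$, let $\mathcal P_l$ be the partition of $[N]$ into the components of the arcs with $g_a(\theta)<l/\alpha$. In particular, $\mathcal P_0$ consists of singletons. Let $P$ be the law of $\theta+\xi$, where
$$\xi=\sum_l\sum_{B\in\mathcal P_l}se^{l}\,\eta_{l,B}\mathbf 1_B$$
and the $\eta_{l,B}$ are independent standard normal variables. Each $\xi_i$ has variance at most $1/2$.

*The expected loss.* With $u\propto e^\theta$, the loss of $f_{\theta+\xi}$ on the round is
$$\ln(1+2\varepsilon)-\ln\sum_{i\in E}u_i^E(z_i+\varepsilon)e^{\xi_i}+\ln\sum_{i\in E}u_i^Ee^{\xi_i}. \tag{7}$$
The middle term, with its sign, is concave in $\xi$. Its mean is thus at most $-\ln(p+\varepsilon)$, which by (6) is at most $-\ln p^0+\varepsilon$.

Let $g_i=\theta_{\sigma(E)}-\theta_i$, and let $V_i$ be the variance of $\xi_i-\xi_{\sigma(E)}$. The partition $\mathcal P_l$ separates $i$ from $\sigma(E)$ only if $l\le\alpha g_i$. Summing a geometric series gives
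$$V_i\le\frac\varepsilon3e^{2\alpha\min\{g_i,G\}}\le1.$$
We also have $e^{g_i}\le1/u_i^E$. Since $\xi_{\sigma(E)}$ has mean zero, Jensen's inequality bounds the mean of the last term of (7) by
$$\ln\sum_iu_i^Ee^{V_i/2}\le\sum_iu_i^EV_i\le\frac\varepsilon3\sum_i(u_i^E)^{1-2\alpha}\le\frac\varepsilon3K^{2\alpha}\le\varepsilon .$$
The expected total loss under $P$ therefore exceeds that of $\theta^0$ by at most $4\varepsilon T=4N$.

*The relative entropy.* Let $\Pi_l$ be the orthogonal projection onto the vectors that are constant on the parts of $\mathcal P_l$. The covariance of $\xi$ dominates $s^2\sum_le^{2l}\Pi_l$. The ranges of these projections are nested. Diagonalizing them together shows that the determinant of this sum on $\mathbf 1^\perp$ is at least $s^{2(N-1)}e^{2J}$, where $J=\sum_{l\ge1}(|\mathcal P_l|-1)$.

The number $|\mathcal P_l|-1$ counts the arcs of $\mathcal T$ with gap at least $l/\alpha$. All gaps in $\mathcal T$ are at most $G$, so
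$$J=\sum_{a\in\mathcal T}\lfloor\alpha g_a\rfloor\ge\alpha\mu(\theta)-(N-1).$$
Passing from $\mathbf 1^\perp$ to our coordinates multiplies volumes by $\sqrt N\ge1$. Since $\ln\sqrt{2\pi e}>1$, the differential entropy of $P$ satisfies
$$\operatorname{Ent}(P)\ge(N-1)\ln s+\alpha\mu(\theta).$$

When $\xi$ is added to $\theta$, the length of an edge $ij$ drawn for $E$ grows by at most $2\max_{l\in E}\xi_l-\xi_i-\xi_j$. The mean of this quantity is at most $2\ln\sum_{l\in E}\mathbb Ee^{\xi_l}\le2\ln(eK)=1/\alpha$. Keeping the edges of $\mathcal T$, we get
$$\alpha\,\mathbb E\mu(\theta+\xi)\le\alpha\mu(\theta)+N-1.$$

Together with (5), the last two displays give
$$\mathbf{RE}(P\|Q)=\ln Z+\alpha\,\mathbb E\mu(\theta+\xi)-\operatorname{Ent}(P)\le\ln v(\mathcal E)+(N-1)\ln\frac{4e^2}{\alpha s}.$$
Substitute $\alpha$ and $s$, add $4N$, and apply (1). ■

The term $-\frac{N-1}2\ln K$ cannot be removed. By Theorem 3(b) below with $U=1$, the family $\mathcal E=\{[N]\}$ attains the lower bound up to $O(N)$. We do not know whether the term $N\ln\ln(eK)$ is ever needed.

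### 3.3 Awake weight bounded from below

A main attraction of the bounds in [5] is their logarithmic dependence on $N$. Theorem 1 rules this out for the unrestricted benchmark, but it returns when $u(E_t)$ stays away from zero.

In Lemma 3, take $m=\infty$, so that only the number of occurrences of each specialist matters. Let $Q=P_\pi$ for a probability vector $\pi$. The counts are independent Poisson variables, so for every probability vector $u$,
$$L_A-L_u^{II}\le\frac1H\sum_{t=1}^T\frac1{u(E_t)}+H\cdot\mathbf{RE}(u\|\pi). \tag{8}$$
The next theorem gives the optimal dependence on $U$ in two ranges of $T$. They cover all horizons when $NU\ge2\lceil\log_2N\rceil$.

**Theorem 3** *Let $0<U\le1$.*

*(a) If $1\le T\le N^2U$, then*
$$R_{T,U}^{II}=\Theta\left(\min\left\{T,\ \sqrt{\frac TU\ln\frac{eN^2U}{T}}\right\}\right).$$

*(b) If $T\ge\max\{N^2U,\,2N\lceil\log_2N\rceil\}$, then*
$$R_{T,U}^{II}=\frac{N-1}2\ln\frac TN+(N-1)\ln\Lambda+O(N),\qquad\Lambda=\min\Big\{N,\ \ln\Big(1+\frac1{\sqrt{NU}}\Big)\Big\}.$$

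For $U=1$, part (a) has the form of Tsybakov's rate for convex aggregation [16]. Part (b) shows three regimes as $U$ decreases. Up to $O(N)$, the added regret is first $\frac N2\ln(1/U)$. Below $U\approx1/N$ it grows only as $N\ln\ln(1/(NU))$, and at $U=e^{-\Theta(N)}$ it stops growing.

**Proof of (a):** Put $\ell=\ln(eN^2U/T)\ge1$ and $H=\sqrt{T/(U\ell)}$. The claimed order is $\min\{T,H\ell\}$. We have $T/(HU)=H\ell$ and $(\ell-1)/2\le\ln(N/H)\le\ell$.

For the upper bound take $m=\infty$. Under $Q$, let the counts be independent geometric variables on $\{0,1,\dots\}$ with mean $H/N$. Then
$$\mathbf{RE}(P_u\|Q)\le\mathbb E_{P_u}[-\ln Q]=N\ln(1+H/N)+H\ln(1+N/H)\le3H\ell .$$
By (2), the regret is at most $4H\ell$. Always predicting $1/2$ gives at most $T\ln2$.

For the lower bound put
$$k=\max\{1,\lfloor H/2\rfloor\},\qquad d=\lfloor\log_2(N/k)\rfloor,\qquad s=\lceil kU\rceil\le k.$$
Then $k\ge H/4$. We also have $d\ge\ell/4$. This follows from $N/k\ge2N/H$ if $H\ge2$, and from $\ell\le1+2\ln N$ otherwise. If $s\ge2$, then $H\ge4$ and $s\le2kU\le HU$, so $T/s\ge H\ell$. In all cases,
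$$n:=\min\{kd,\lfloor T/s\rfloor\}\ge\min\{T,H\ell/16\}.$$

Form $k$ disjoint groups of $2^d$ specialists, naming the members of each by $d$-bit strings. Let $u$ be uniform on one member from each group. Such a vector is described by $kd$ bits, and we fix all but $n$ of them.

To find a free bit, wake $s$ whole groups, including the group to which the bit belongs. Then $u(E)=s/k\ge U$. Test, $s$ times, the set of members of that group whose names have a 1 in this position. Guess 1 if some outcome is 1.

A zero is always found, and a one is found with probability $1-(1-1/s)^s\ge1-1/e$. Lemma 1 gives regret at least $n\ln(2-1/e)$. ■

**Proof of (b):** Put $r=1/(NU)$.

*Lower bound.* If $r\ge e^4$, use (4) with $b=\min\{N,\lfloor\frac14\ln r\rfloor\}\ge\Lambda/8$. Every vector in that construction has $u_i\ge e^{-4b}/N\ge U$ for all $i$. The claim follows from $b!\,b^{N-b}\ge(b/e)^N$.

If $r<e^4$, use Lemma 2 with $\Theta=\{0\}$ and the star centered at specialist 1. Let $B$ consist of the first $\min\{N,\lceil eNU\rceil\}$ specialists, and use the set $B\cup\{i\}$ for the edge $1i$. For $u$ near $0$, these sets have weight at least $U$, and we can take $M=O(NU)$. The claim follows from $\Lambda\le\sqrt r$.

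*Upper bound.* If $\Lambda=N$, use Theorem 1. Otherwise take $m=\lfloor T/N\rfloor$ and $H=m/U$. The first two terms of (2) are then $O(N)$.

Multiply $u$ by a factor in $[1,2]$ so that its largest coordinate $u_j$ lies in $\{1/N,2/N,\dots,1\}$. This preserves its predictions and the bound $u(E_t)\ge U$. There are $N^2$ possibilities for the pair $(j,u_j)$.

We place the prior on the Poisson points themselves. For a stopped process of rate $a$, the density $\phi_a$ of the ordered points is $a^ne^{-aH}$ if there are $n<m$ points. It is $a^me^{-a\tau}$ if the $m$-th point arrives at time $\tau\le H$. Let $\psi=\sup_{a\ge0}\phi_ae^{-aN}$ and $S=\int\psi$.

Since $\sum_iu_i\le2$, the joint density is at most $e^{2N}\phi_{u_j}\prod_{i\ne j}\psi$, where each factor is evaluated at the points of its own specialist. Let $Q$ be proportional to the sum of these $N^2$ functions. Then
$$\mathbf{RE}(P_u\|Q)\le2N+2\ln N+(N-1)\ln S .$$

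Carrying out the maximization over $a$ gives
$$S=\sum_{n=0}^{m-1}\frac{n^ne^{-n}}{n!}\Big(\frac H{H+N}\Big)^n+\frac{m^me^{-m}}{(m-1)!}\int_0^H\Big(\frac\tau{\tau+N}\Big)^m\frac{d\tau}\tau .$$
Because $H/N=mr$, the sum is at most
$$1+\sum_{n=1}^{m-1}n^{-1/2}e^{-n/(1+mr)}\le1+2\min\{\sqrt m,\sqrt{1+mr}\}.$$
Because $(1+N/\tau)^m\ge1+mN/\tau$, the second term is at most $\sqrt m\ln(1+r)$.

Now $\Lambda=\ln(1+\sqrt r)\ge\min\{1,\sqrt r\}\ln2$, so $S\le3+5\Lambda\sqrt m$. The assumption on $T$ gives $\Lambda\sqrt{T/N}\ge\ln2$. Hence $S\le10\Lambda\sqrt{T/N}$, as required. ■

### 3.4 Square loss

We now use the loss $(\hat y-y)^2$, for which [5] gives a discounted bound against the average prediction. Vovk's aggregating algorithm [17] satisfies (1) for this loss with $\frac12\mathbf{RE}$ in place of $\mathbf{RE}$.

Let each list predict the plain mean of its committee, or $1/2$ if the committee is empty. For $n\ge1$ this mean is unbiased and has variance at most $1/(4n)$. For every $n\ge0$, the expected excess loss is therefore at most $1/(2(n+1))$. Thus (2) and (8) hold for square loss with their right-hand sides halved.

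**Theorem 4** *There is a constant $C$ such that, if $T\ge CN\ln^3N$ and all awake sets are allowed, the minimax square-loss regret against the average prediction is*
$$\frac12\ln N!+\frac{N-1}4\ln\frac TN+O(N\ln\ln T).$$

**Proof:** The upper bound follows from (3) and the halved form of (2).

For the lower bound, draw $u$ uniformly from the $N!\,h^{N-1}$ vectors indexed in Lemma 2. We use the set $\Theta$ of Theorem 1 with $b=N$, and we choose $h$ below. In every test, replace the predictions 1 and 0 by $\frac12\pm\delta$, where $4\delta^2=1/\ln T$.

By Hoeffding's inequality, $O(\ln^2T)$ repetitions decide a comparison, and $O(h^2\ln^2T)$ repetitions estimate a share to within $1/(1000h)$. Each of these fails with probability at most $T^{-2}$. The accuracy suffices for the decoding in Lemma 2, because $M=150$. The whole experiment takes $O(N(\ln N+h^2)\ln^2T)$ rounds.

For a small constant $c$ and a large enough $C$, we may therefore take $h=\lfloor c\sqrt{T/N}/\ln T\rfloor\ge1$. The experiment then fits in $T$ rounds and fails with probability at most $1/T$. Put $D=\ln(N!\,h^{N-1})=O(N\ln T)$. By Fano's inequality, the mutual information $I$ between $u$ and the outcomes is at least $(1-1/T)D-\ln2$.

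Let $p_t$ be the prediction of $u$, and let $\bar p_t$ be its conditional mean given the past outcomes. Both lie in $[\frac12-\delta,\frac12+\delta]$. On this interval, the binary relative entropy is at most $2(p_t-\bar p_t)^2/(1-4\delta^2)$. By the chain rule for $I$, the expected regret of any algorithm against $u$ is
$$\sum_t\mathbb E(\hat y_t-p_t)^2\ge\sum_t\mathbb E(\bar p_t-p_t)^2\ge\frac{1-4\delta^2}2I\ge\frac D2-O(N).$$
Substituting $h$ finishes the proof. ■

## 4 Applications

For small awake sets, Theorem 2 reduces the minimax regret to counting choice rules. We give two examples. In both we use log loss and assume $T\ge60N^2\ln^2N$.

### 4.1 Specialists that wake in pairs

Let $\mathcal E$ be the edge set of a connected graph with degrees $d_1,\dots,d_N$. The choice rules are its acyclic orientations. We use the known estimates (see [6])
$$e^{-N}\prod_i(d_i+1)\le v(\mathcal E)\le\prod_i(d_i+1).$$

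The upper bound holds because an acyclic orientation is determined by its out-degrees. For the lower bound, add the vertices in random order. A vertex with $d'$ earlier neighbors extends each orientation in at least $d'+1$ ways. The number $d'+1$ is uniform on $\{1,\dots,d_i+1\}$, so its expected logarithm is at least $\ln(d_i+1)-1$.

Theorem 2 now gives, for every connected graph,
$$R_T^{II}(\mathcal E)=\sum_{i=1}^N\ln d_i+\frac{N-1}2\ln\frac TN+O(N).$$
Up to $O(N)$, the regret depends on the graph only through its degrees.

### 4.2 Decision graphs

In [5, Section 4.2], each edge of a decision graph is a specialist, as is a dummy edge entering the start node. The awake sets are the paths followed by instances. The dummy edge makes this family connected, and $K$ is the depth plus one. We let the predictions at the nodes vary from round to round. The second benchmark then interpolates the predictions along the path, using fixed weights on the edges.

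Suppose first that the graph is a tree. Given a ranking, mark each edge that outranks all the edges above it. The top edge of a path is its deepest marked edge, so $v(\mathcal E)\le2^N$. For trees of depth $O(\ln N)$, we obtain, as $N\to\infty$,
$$R_T^{II}(\mathcal E)=\frac{N-1}2\ln\frac TN+O(N\ln\ln N).$$

Graphs of the same depth can be harder. Take two complete binary trees, each with $n$ bottom edges, and redirect all bottom edges of the first into the root of the second. Let the two trees test disjoint sets of input bits, so that every path occurs. Then $N=4n-3$ and $K=2\log_2n+1$.

Rank the $2n$ bottom edges above all other edges, alternating between the two trees. Any two bottom edges from different trees lie on a common path, so the $(n!)^2$ such orders give distinct choice rules. Thus $\ln v(\mathcal E)\ge\frac N2\ln N-O(N)$, and Theorem 2 yields
$$R_T^{II}(\mathcal E)\ge\frac{N-1}2\ln T-O(N\ln\ln N).$$
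A single node at which paths merge therefore raises the minimax regret by at least $(\frac12-o(1))N\ln N$ over a tree of the same size and logarithmic depth.
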